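# AN EXACT CONVERGENCE CRITERION FOR CONSTANT-COEFFICIENT INERTIAL AND PRIMAL-DUAL ALGORITHMS WITH DIRECTED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all algorithms that store finitely many vectors, combine them linearly with constant coefficients, and evaluate each of $m$ directed operators once per iteration. We give a necessary and sufficient condition, including all boundary cases, for the evaluation points to converge weakly to a common fixed point on every consistent problem with the usual demiclosedness property. Every convergent algorithm has a quadratic Fejér function on its reachable states and a dimension-free polynomial bound on its residuals. We also find the best constant in the square-summability estimate for the residuals and show that the plain cyclic iteration minimizes it. For variable coefficients we obtain a criterion, under further assumptions, that omits the boundary case. As an application, we find the exact range of constant nonnegative inertia for a two-step self-adaptive algorithm for the split common fixed point problem.

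**Keywords.** Directed operator; Dual variable; Inertial algorithm; Split common fixed point problem; Weak convergence.

## 1. INTRODUCTION

Given directed operators $U$ and $T$ on real Hilbert spaces $H_1$ and $H_2$, and a nonzero bounded linear operator $A:H_1\to H_2$, the split common fixed point problem (SCFP) of Censor and Segal [6] asks for
$$x\in F(U)\quad\text{with}\quad Ax\in F(T).\tag{1.1}$$

Their algorithm extends Byrne's CQ algorithm [4] from projections to directed operators. López et al. [12] found a stepsize for the CQ algorithm that does not use $\|A\|$. Zhao and Hou [18] combined this stepsize with a dual variable, and one inertial term was added in [19]. Chen et al. [7] then studied the two-step algorithm
$$\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})+\beta_k(x_{k-1}-x_{k-2}),\\ v_{k+1}=(I-U)\big(y_k-\gamma_kA^*(I-T)Ay_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\gamma_kA^*(I-T)Ay_k-\lambda v_{k+1},\end{cases}\tag{1.2}$$
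where $\gamma_k=\rho_k\|(I-T)Ay_k\|^2/\|A^*(I-T)Ay_k\|^2$ whenever $(I-T)Ay_k\ne0$. Their weak convergence theorem rests on the safeguard
$$\sum_k\max\{\alpha_k,\beta_k\}\big(\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|\big)<\infty,\tag{1.3}$$
a type of condition that goes back to Alvarez and Attouch [1].

Under (1.3) the inertial terms are summable errors. Moreover, each new arrangement of inertial terms and dual variables has needed its own proof, which usually gives only sufficient conditions. Two questions remain. Which algorithms of this kind converge for all directed operators? Can the added terms improve the worst-case guarantee?

We answer these questions for algorithms with finite memory and constant coefficients that call each operator once per iteration. The self-adaptive stepsize is allowed, because it can be absorbed into an operator.

* Theorem 3.7 characterizes convergence by three explicit conditions on the coefficients. A convergent algorithm has a quadratic Fejér function and $p$-summable residuals for some finite $p$. Any other algorithm with $m$ operators already fails in $\mathbb R^{2m+1}$.
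* Theorem 3.9 gives the best constant in the square-summability estimate. No use of inertia or dual variables improves on the cyclic iteration in this measure.
* Theorem 3.10 treats bounded variable coefficients with exponential forgetting and nonnegative weights. It omits a boundary case, and its negative part needs a nondegeneracy assumption.
* For constant $\alpha,\beta\ge0$, $0<\lambda\le1$ and $0<\rho<2$, algorithm (1.2) converges on every consistent problem with demiclosed $I-U$ and $I-T$ if and only if
$$\rho(1-\alpha-\beta)^2\le2(1-3\alpha-5\beta).\tag{1.4}$$

The closest earlier work uses control theory, as in Lessard, Recht and Packard [11]. The matrix inequality in our criterion is of the classical circle-criterion type. Exactness results for such tests are known for complex perturbations [9] and for constraints summed over time [13]. For other classes of nonlinearities, frequency tests can fail on stable systems [10]. Van Scoy and Lessard [17] obtained exact exponential rates under integral quadratic constraints, and we borrow their idea of passing from a Gram matrix to a rotating trajectory. Upadhyaya et al. [16] characterized the existence of quadratic Lyapunov inequalities, and Goujaud et al. [8] searched for cycles.

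These results do not decide the present question. The worst-case exponential rate of a convergent algorithm is exactly one here. Also, a counterexample must satisfy each operator's inequality at every step, with fixed single-valued operators. The main new tools are Lemma 3.6, which uses an extra coordinate to transfer slack between operators, and Lemma 2.6, which settles the boundary cases.

Section 2 collects the tools, Section 3 proves the general theorems, and Section 4 treats (1.2) and gives examples.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $\rightharpoonup$ denotes weak convergence. We regard $\mathbb C$ as the real Hilbert space $\mathbb R^2$. Inequalities between real vectors are entrywise, $\mathbf 1$ is the vector of ones, and $C$ denotes constants that may change from line to line.

Real matrices act blockwise on $H^n$. A real quadratic form $\sum a_{jl}t_jt_l$ extends to tuples of vectors as $\sum a_{jl}\langle t_j,t_l\rangle$, which is a linear function of their Gram matrix. Inequalities between forms persist under this extension.

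**Definition 2.1.** An operator $T:H\to H$ with nonempty fixed point set $F(T)$ is *directed* if
$$\langle y-Ty,\;Ty-z\rangle\ge0\qquad(y\in H,\ z\in F(T)).\tag{2.1}$$
The operator $I-T$ is *demiclosed at the origin* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ imply $y\in F(T)$.

**Lemma 2.2** (Opial [14]). *Let $\emptyset\neq\Gamma\subset H$. Suppose that $\lim_k\|w_k-z\|$ exists for each $z\in\Gamma$ and that all weak cluster points of $\{w_k\}$ lie in $\Gamma$. Then $\{w_k\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3** (Kalman–Yakubovich–Popov; see [15]). *Let $M_0\in\mathbb R^{n\times n}$ have spectral radius less than one, let $B_0\in\mathbb R^{n\times m}$, and let $\mathcal R_0$ be spanned by the columns of $M_0^jB_0$, $j\ge0$. Suppose that a real quadratic form $q$ satisfies $q(-(\zeta I-M_0)^{-1}B_0u,u)\ge0$ for all $|\zeta|=1$ and $u\in\mathbb C^m$. Then there is a quadratic form $P$ on $\mathcal R_0$ with*
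$$P(M_0\eta-B_0f)-P(\eta)\le q(\eta,f)\qquad(\eta\in\mathcal R_0,\ f\in\mathbb R^m).$$

**Lemma 2.4** (Łojasiewicz; see [2, Section 2.6]). *Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\kappa$ for some $C,\kappa>0$.*

**Lemma 2.5.** *Let $(y_k,f_k)$ be a finite or infinite sequence in $\mathbb R^d\times\mathbb R^d$ with pairwise distinct $y_k$. Assume one of the following:*

*(i) $\langle f_k,y_k-f_k\rangle\ge0$ for all $k$, and $\inf_k\|f_k\|>0$;*

*(ii) $\langle f_k,y_k-f_k\rangle>0$ for all $k$, and $\{y_k\}$ has no accumulation point.*

*Then there is a directed operator $T$ with $F(T)=\{0\}$ and $(I-T)y_k=f_k$ such that $I-T$ is demiclosed at the origin. In case (ii), $T$ can be chosen of class $C^\infty$.*

*Proof.* In case (i), put $(I-T)y=y/2$ at all other points. No $y_k$ is zero, so $F(T)=\{0\}$ and (2.1) holds. If $(I-T)p_j\to0$, then eventually $p_j\notin\{y_k\}$, and hence $p_j\to0$.

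In case (ii), take a locally finite family of disjoint closed balls around the $y_k$ on which $\langle f_k,y-f_k\rangle>0$. Take smooth functions $0\le\varphi_k\le1$ supported in these balls with $\varphi_k(y_k)=1$, and put
$$(I-T)y=\Big(1-\sum_k\varphi_k(y)\Big)\frac y2+\sum_k\varphi_k(y)f_k.$$
For $y\ne0$ this vector lies in the convex set $\{f:\langle f,y-f\rangle>0\}$, and for $y=0$ it vanishes. Demiclosedness follows from continuity. □

The next proof adapts the facial reduction of Borwein and Wolkowicz [3] to trajectories.

**Lemma 2.6.** *Let $\mathcal K$ be a compact convex semialgebraic subset of a Euclidean space, and let $X,Y$ be linear maps into another Euclidean space. Suppose that exactly one $W_*\in\mathcal K$ satisfies $XW_*=YW_*$, and that $W_*$ is an extreme point of $\mathcal K$. Call a sequence $(W_l)_{|l|\le1/\delta}$ in $\mathcal K$ a $\delta$-chain if $\|YW_l-XW_{l+1}\|\le\delta$ for all consecutive indices. Then there are $C,\kappa>0$ such that every $\delta$-chain satisfies $\|W_0-W_*\|\le C\delta^\kappa$.*

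*Proof.* Since $\mathcal K$ is bounded, it suffices to treat small $\delta$. We use induction on $\dim\mathcal K$, the case of dimension zero being trivial.

If $\dim\mathcal K>0$, then $W_*$ is not in the relative interior of $\mathcal K$. Linear maps carry relative interiors onto relative interiors, so $0$ is a relative boundary point of $(X-Y)\mathcal K$. Hence there is a linear functional $\varphi$ such that $\psi(W)=\varphi(XW-YW)$ is nonnegative on $\mathcal K$ and not identically zero.

The face $\mathcal K_1=\mathcal K\cap\{\psi=0\}$ contains $W_*$ and has smaller dimension. By Lemma 2.4, $\operatorname{dist}(W,\mathcal K_1)$ is at most a constant times a positive power of $\psi(W)$. Projecting a chain onto $\mathcal K_1$, shortening it, and using the induction hypothesis gives $\kappa_1\in(0,1]$ such that
$$\text{every $\delta$-chain with all $\psi(W_l)\le\delta$ satisfies }\ \|W_0-W_*\|\le C\delta^{\kappa_1}.\tag{2.2}$$

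Now take any $\delta$-chain and put $N=\lfloor\delta^{-1/2}\rfloor$. For $-N\le a<b\le N$, telescoping gives
$$\sum_{l=a}^{b-1}\psi(W_l)\le\varphi(XW_a-XW_b)+C\delta^{1/2}.\tag{2.3}$$
Thus at most $C\delta^{-1/5}$ indices in $[-N,N)$ have $\psi(W_l)>\delta^{1/5}$. At most $C\delta^{-2/5}=o(N)$ indices lie within distance $\delta^{-1/5}$ of them. Choose $a\in[-2N/3,-N/3]$ and $b\in[N/3,2N/3]$ outside this exceptional set.

By (2.2), both $W_a$ and $W_b$ lie within $C\delta^{\kappa_1/5}$ of $W_*$. Then (2.3) yields $\psi(W_l)\le\delta':=C\delta^{\kappa_1/5}$ for $a\le l<b$. Since $1/\delta'<N/3$, we can apply (2.2) at the centre of the chain with $\delta'$ in place of $\delta$. □

## 3. WEAK CONVERGENCE OF GENERAL INERTIAL AND PRIMAL-DUAL ALGORITHMS

We use the following assumptions.

(A1) $T_1,\dots,T_m$ are directed operators on $H$, and $\Gamma=\bigcap_iF(T_i)\ne\emptyset$.

(A2) Each $I-T_i$ is demiclosed at the origin.

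**Algorithm 3.1.** Fix real matrices $M$, $B$, $E$, $D$ of sizes $n\times n$, $n\times m$, $m\times n$, $m\times m$, with $D$ strictly lower triangular. Choose any $\xi_0\in H^n$.

Iterative step: compute $y_k,f_k\in H^m$, one component after another, and then $\xi_{k+1}$, from
$$y_k=E\xi_k-Df_k,\qquad f_{k,i}=(I-T_i)y_{k,i},\qquad \xi_{k+1}=M\xi_k-Bf_k.\tag{3.1}$$

We say that the algorithm *converges on $H$* if, for all operators satisfying (A1) and (A2) and all $\xi_0$, the $m$ sequences $\{y_{k,i}\}_k$ converge weakly to one point of $\Gamma$.

**Remark 3.2.** The state $\xi_k$ may contain any fixed number of past iterates, past residuals and dual variables. The subspace $\bigcap_{k\ge0}\ker EM^k$ is $M$-invariant, and factoring it out changes neither $y_k$ nor $f_k$. We therefore assume that it is $\{0\}$.

A *formal orbit* is a sequence $(\xi_k,f_k)$ that satisfies the two linear equations of (3.1), with arbitrary inputs $f_k$. Define the *slack vector* $s(\xi,f)\in\mathbb R^m$ by
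$$s_i(\xi,f)=\langle f_i,(E\xi-Df-f)_i\rangle .$$
Slack vectors add under orthogonal sums of formal orbits.

A *mode* is a triple $(\zeta,a,u)\in\mathbb C\times\mathbb C^n\times\mathbb C^m$ with
$$|\zeta|=1,\qquad u\neq0,\qquad \zeta a=Ma-Bu.$$
It gives a formal orbit $(\zeta^ka,\zeta^ku)$ in the plane with the constant slack vector $s(a,u)$. Finally, put
$$G(\zeta)=I+D+E(\zeta I-M)^{-1}B.$$

The criterion consists of three conditions.

**(C1)** $M^k\to e\ell^\top$ for some $e,\ell\in\mathbb R^n$ with $\ell^\top e=1$ and $Ee=\mathbf 1$.

**(C2)** The vector $c=B^\top\ell$ has positive entries and, with $\Lambda=\operatorname{diag}(c)$,
$$\Pi(\zeta):=\Lambda G(\zeta)+G(\zeta)^*\Lambda\succeq0\qquad(|\zeta|=1,\ \zeta\ne1).$$

**(C3)** No nonempty finite family of modes has slack vectors with sum zero.

Assume (C1). Then $Me=e$, and (2.1) says that $s(\xi_k-ez,f_k)\ge0$ for $z\in\Gamma$. Put
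$$M_0=M-e\ell^\top,\qquad B_0=B-ec^\top,\qquad w=\ell^\top\xi,\qquad\eta=\xi-ew.$$
We call a state with $\eta=0$ a state *at rest*. The spectral radius of $M_0$ is less than one, and every formal orbit satisfies
$$w_{k+1}=w_k-c^\top f_k,\qquad\eta_{k+1}=M_0\eta_k-B_0f_k,\qquad y_k=\mathbf 1w_k+E\eta_k-Df_k.\tag{3.2}$$
Moreover,
$$G(\zeta)=\frac{\mathbf 1c^\top}{\zeta-1}+K(\zeta),\qquad K(\zeta)=I+D+E(\zeta I-M_0)^{-1}B_0.\tag{3.3}$$
On the unit circle $2\operatorname{Re}(\zeta-1)^{-1}=-1$, so $\Pi=\Lambda K+K^*\Lambda-cc^\top$. This formula extends $\Pi$ continuously to $\zeta=1$. We write
$$\mu=\min_{|\zeta|=1}\lambda_{\min}(\Pi(\zeta)).$$

**Lemma 3.3.** *Assume (C1), and put $q(\eta,f)=2\langle\Lambda f,(I+D)f-E\eta\rangle-\|c^\top f\|^2$. Every formal orbit satisfies*
$$\|w_k\|^2-\|w_{k+1}\|^2=2c^\top s(\xi_k,f_k)+q(\eta_k,f_k).\tag{3.4}$$
*For $|\zeta|=1$ and $u\in\mathbb C^m$,*
$$q(-(\zeta I-M_0)^{-1}B_0u,u)=u^*\Pi(\zeta)u.\tag{3.5}$$
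*Every mode satisfies $2c^\top s(a,u)=-u^*\Pi(\zeta)u$, and a mode with $\zeta=1$ has $c^\top u=0$.*

*Proof.* By (3.2), the left side of (3.4) equals $2\langle c^\top f_k,w_k\rangle-\|c^\top f_k\|^2$, while
$$c^\top s(\xi_k,f_k)=\langle c^\top f_k,w_k\rangle-\langle\Lambda f_k,(I+D)f_k-E\eta_k\rangle.$$
This proves (3.4). Formula (3.5) follows from the definition of $K$. Along a mode, $w_{k+1}=\zeta w_k$ and $\eta_0=-(\zeta I-M_0)^{-1}B_0u$, which gives the last assertions. □

Let $\mathcal R=\mathbb Re\oplus\mathcal R_0$, with $\mathcal R_0\subset\ker\ell^\top$ as in Lemma 2.3. This subspace is $M$-invariant and contains the columns of $B$. Hence orbits started at rest remain in $\mathcal R\otimes H$.

**Lemma 3.4.** *Assume (C1) and (C2). There is a positive definite quadratic form $V(\xi)=w^2+P(\eta)$ on $\mathcal R$ such that*
$$V(M\xi-Bf)\le V(\xi)-2c^\top s(\xi,f)\qquad(\xi\in\mathcal R,\ f\in\mathbb R^m).\tag{3.6}$$

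*Proof.* By (3.5), Lemma 2.3 supplies $P$, and (3.4) gives (3.6). Since $q(\eta,0)=0$, we have $P(\eta)\ge P(M_0^k\eta)\to0$. Thus $V\ge0$.

Suppose that $V(\xi)=0$. Then $c^\top s(\xi,f)\le0$ for all $f$. The part linear in $f$ must vanish, so $\Lambda E\xi=0$. Taking $f=0$ also gives $V(M\xi)=0$. Hence $EM^k\xi=0$ for all $k$, and $\xi=0$ by Remark 3.2. □

**Lemma 3.5.** *Assume (C1)–(C3) and (A1). Allow errors $\xi_{k+1}=M\xi_k-Bf_k+\varepsilon_k$ with $\sum_k\|\varepsilon_k\|<\infty$. There are finite constants $p$ and $C$, depending only on $M,B,E,D$, such that*
$$\sum_k\|f_k\|^p\le C\Big(\|\xi_0-ez\|+\sum_k\|\varepsilon_k\|\Big)^p\qquad(z\in\Gamma).\tag{3.7}$$
*If (A2) also holds, then all the sequences $\{y_{k,i}\}_k$ converge weakly to one point of $\Gamma$.*

*Proof.* If the bracket in (3.7) is zero, the orbit is constant. Otherwise, translate and rescale so that $z=0$ and the bracket equals one.

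*Step 1: bounded variation.* Define $\chi_0=\eta_0$ and $\chi_{k+1}=M_0\chi_k+(I-e\ell^\top)\varepsilon_k$. Put $b_k=\|\chi_k\|+\|\varepsilon_k\|$, so that $\sum_k b_k\le C$. The states $\tilde\xi_k=\xi_k-\chi_k$ lie in $\mathcal R\otimes H$ and satisfy
$$\tilde\xi_{k+1}=M\tilde\xi_k-Bf_k+e\ell^\top\varepsilon_k.$$
Nonnegative slack gives $\|f_{k,i}\|\le\|y_{k,i}\|$. Since $D$ is strictly lower triangular, it follows that
$$\|f_k\|\le C\|\xi_k\|\le C(\|\tilde\xi_k\|+b_k),\qquad s_i(\tilde\xi_k,f_k)\ge-Cb_k\|f_k\|.\tag{3.8}$$
With $V_k=V(\tilde\xi_k)$, Lemma 3.4 now yields $V_{k+1}\le V_k+Cb_k(1+V_k)$. Hence $V_k\le C$ and $\|f_k\|\le C$, and the numbers $d_k=|V_{k+1}-V_k|+b_k$ satisfy $\sum_k d_k\le C$.

*Step 2: stationary Gram matrices.* Consider the Gram matrices $W$ of tuples $(\xi,f)$ with $\xi\in\mathcal R\otimes H'$ and $f\in(H')^m$, for any Hilbert space $H'$. These are the positive semidefinite matrices with range in $\mathcal R\times\mathbb R^m$. Let $XW$ and $YW$ be the Gram matrices of $\xi$ and $M\xi-Bf$. Put
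$$\mathcal K=\{W:\ s(W)\ge0,\ V(XW)=V(YW)=1\}.$$
This set is convex and semialgebraic. It is compact because $V$ is positive definite and $s\ge0$ implies $\|f\|\le C\|\xi\|$. It contains the Gram matrix $W_*$ of $(e,0)$. As $W_*$ has rank one and $V(XW)=1$ on $\mathcal K$, it is an extreme point.

Suppose that $W\in\mathcal K$ and $XW=YW$. Realize $W$ by vectors in $\mathbb R^d$. Some orthogonal map of $\mathbb R^d$ sends each component of $\xi$ to the corresponding component of $M\xi-Bf$. Taking coordinates in an orthonormal eigenbasis of its complexification, we obtain triples with
$$|\zeta_r|=1,\qquad\zeta_ra_r=Ma_r-Bu_r,\qquad s(W)=\sum_rs(a_r,u_r).$$
Triples with $u_r=0$ contribute nothing to the sum, and the others are modes. By Lemma 3.3 and (C2), $c^\top s(W)\le0$, so $s(W)=0$. Condition (C3) forces every $u_r$ to vanish.

Thus $f=0$ and $XW=M^k(XW)(M^k)^\top$ for all $k$. Letting $k\to\infty$ and using the normalization gives $W=W_*$. So Lemma 2.6 applies to $\mathcal K$.

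*Step 3: counting large residuals.* For small $\delta$, call $k$ *good* if $k\ge1/\delta$ and $\sum_{|l-k|\le1/\delta}d_l\le\delta$. By Step 1, at most $C\delta^{-2}$ indices are not good.

Let $k$ be good. If $V_k\le\delta^{1/2}$, then $\|f_k\|^2\le C\delta^{1/2}$ by (3.8). Otherwise, divide the Gram matrices of $(\tilde\xi_l,f_l)$, $|l-k|\le1/\delta$, by $V_k$. The resulting matrices $W_l$ are uniformly bounded. They satisfy the constraints of $\mathcal K$, and the relations $YW_l=XW_{l+1}$, up to errors $C\delta^{1/2}$.

By Lemma 2.4 they lie within $C\delta^{\kappa'}$ of $\mathcal K$, for some $\kappa'\in(0,1/2]$. Their projections onto $\mathcal K$ therefore contain a $C\delta^{\kappa'}$-chain centred at $k$. The $f$-block of $W_*$ is zero, so Lemma 2.6 bounds $\|f_k\|^2/V_k$ by a constant times a positive power of $\delta$.

Consequently there is $\kappa>0$ such that $\|f_k\|\le C\delta^\kappa$ for all but $C\delta^{-2}$ indices. Summation over dyadic $\delta$ proves (3.7) for $p>2/\kappa$.

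*Step 4: weak convergence.* Since $f_k\to0$ and $\varepsilon_k\to0$, we have $\eta_k\to0$ and $y_{k,i}-w_k\to0$. Step 1 applies to every $z\in\Gamma$ and shows that $\lim_k\|w_k-z\|$ exists. By (A2), every weak cluster point of $\{w_k\}$ lies in $\Gamma$. Lemma 2.2 completes the proof. □

We turn to counterexamples. Assume (C1) and that $c$ has positive entries. Let $\mathbf 1_J$ be the indicator vector of a nonempty set $J\subset\{1,\dots,m\}$. For $\theta<1$ close to $1$, consider the real formal orbit
$$f_k=\theta^k\mathbf 1_J,\qquad\xi_k=-\theta^k(\theta I-M)^{-1}B\mathbf 1_J.\tag{3.9}$$
By (3.3), all entries of $y_k-f_k=-\theta^kG(\theta)\mathbf 1_J$ are positive. Hence the slacks are positive on $J$ and zero elsewhere. For each $i$, the numbers $y_{k,i}$ are pairwise distinct.

The next lemma shows that only the weighted slack accumulated over time matters.

**Lemma 3.6.** *Assume (C1) and that $c$ has positive entries. Let $(\xi_k,f_k)$ be a bounded real formal orbit with slack vectors $s_k$. Fix $\delta\in(0,1)$, and put*
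$$\sigma_k=\sum_{j<k}2c^\top(s_j-\delta|s_j|),$$
*where $|s_j|$ is taken entrywise. Then there are $\tau>0$ and $\xi''\in\mathbb R^n$ with the following property.*

*Let $N\le\infty$ and $t_0>0$ satisfy $t_0^2+\sigma_k\ge\tau^2$ for $k<N$. If $N=\infty$, assume also that $\sigma_k\to\infty$. Then, for every $d\geq3$, there are $C^\infty$ directed operators on $\mathbb R^d$ with $F(T_i)=\{0\}$ for which the orbit started at $(\xi_0,et_0,\xi'',0,\dots,0)$ has first coordinate $(\xi_k,f_k)$ for $k<N$. If $N=\infty$, this orbit satisfies $\|y_{k,i}\|\to\infty$.*

*Proof.* Put $p_k=\delta|s_k|-s_k$, which is a bounded sequence, and define $t_{k+1}=t_k-c^\top p_k/t_k$. If $\tau$ is large and $t_k\ge\tau$, then $t_{k+1}>0$ and $t_{k+1}^2\ge t_k^2-2c^\top p_k$. By induction,
$$t_k\ge(t_0^2+\sigma_k)^{1/2}\ge\tau\qquad(k<N).$$

As the second coordinate, take the formal orbit started at $et_0$ with inputs $f'_k=p_k/t_k$. By (3.2), $w'_k=t_k$, while $f'_k$ and $\eta'_k$ are $O(1/\tau)$ uniformly in $k$, $N$ and $t_0$. Its slacks are therefore
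$$s'_{k,i}=p_{k,i}\big(1+O(\tau^{-2})\big).$$
Since $|p_{k,i}|\le2|s_{k,i}|$, we have $s_k+s_k'\ge0$ once $\tau$ is large enough.

As the third coordinate, take (3.9) with $J=\{1,\dots,m\}$, and let $\xi''$ be its initial state. All total slacks are now positive, and the evaluation points of each operator are pairwise distinct. If $N=\infty$, their second coordinates are $t_k+O(1)$ and tend to infinity. Apply Lemma 2.5(ii) to each $i$. □

We shall apply this lemma to sinusoids. Take $|\zeta|=1$, $\zeta\ne\pm1$ and $\|u\|^2=2$, and let $(\zeta,a,u)$ be the corresponding mode. By continuity, $\nu=\frac12u^*\Pi(\zeta)u\ge\mu$ can be made arbitrarily close to $\mu$.

On the real formal orbit $\operatorname{Re}(\zeta^ka,\zeta^ku)$, any quadratic form equals half its value at $(a,u)$ plus the real part of a constant times $\zeta^{2k}$. Lemma 3.3 therefore gives
$$\sum_{k<N}\|f_k\|^2\ge N-C,\qquad\sigma_N\ge-(\nu+C\delta)N-C,\tag{3.10}$$
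where $C$ is independent of $N$ and $\delta$.

**Theorem 3.7.** *The following statements are equivalent.*

*(i) Algorithm 3.1 converges on every real Hilbert space.*

*(ii) Algorithm 3.1 converges on $\mathbb R^{2m+1}$.*

*(iii) Conditions (C1), (C2) and (C3) hold.*

*In that case (3.7) holds, and convergence persists under summable errors. Moreover, along every error-free orbit started at rest, $V(\xi_k-ez)$ is nonincreasing for each $z\in\Gamma$.*

*Proof.* Lemmas 3.4 and 3.5 show that (iii) implies (i) and the final assertions. Clearly (i) implies (ii). Assume (ii).

*Condition (C1).* Taking all $T_i=I$ shows that $EM^k$ converges to a matrix with equal rows. The map $\xi\mapsto(E\xi,\dots,EM^{n-1}\xi)$ is injective by Remark 3.2. Hence $M^k$ converges, and its limit is a projector onto $\ker(I-M)$. The matrix $E$ maps this kernel injectively into $\mathbb R\mathbf 1$.

If the kernel were $\{0\}$, take every $T_i$ to be constant with the same value $z\ne0$. Convergence would give $f_k\to0$, hence $\xi_k\to0$ and $y_{k,i}\to0\neq z$. Thus the kernel has dimension one, and (C1) holds.

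*Positivity of $c$.* Fix $i$, and take $T_j=I$ for $j\ne i$ and $T_i=(1-t)I$ with $0<t\le1$. Then $\Gamma=\{0\}$, and convergence implies $w_k\to0$ by (3.2). If $c_i=0$, then $w_k$ is constant, which is a contradiction for $w_0\ne0$.

If $c_i<0$, then (3.3) gives $G_{ii}(\theta)\le0$ for some $\theta>1$. With this $\theta$ and $J=\{i\}$, formula (3.9) is an orbit for $t=1/(1-G_{ii}(\theta))$, and its points $y_{k,i}$ are unbounded. Hence $c_i>0$.

*Positivity of $\Pi$.* If $\mu<0$, choose the sinusoid and then $\delta$ so that $\nu+C\delta<0$ in (3.10). Lemma 3.6, with $N=\infty$ and $t_0$ large, gives an unbounded orbit. This proves (C2).

*Condition (C3).* Suppose that the slack vectors of some modes sum to zero. By Lemma 3.3 and (C2), they all lie in the hyperplane $c^\perp$. By Carathéodory's theorem, after rescaling the modes, at most $m$ of them suffice. Their orthogonal sum is a formal orbit in $\mathbb R^{2m}$ with zero slacks and with each $\|f_{k,i}\|$ independent of $k$.

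Let $J\neq\emptyset$ be the set of $i$ for which this norm is positive, and append (3.9) as a last coordinate. Define $T_i$ by Lemma 2.5(i) for $i\in J$, and put $T_i=I$ otherwise. Then (A1) and (A2) hold with $\Gamma=\{0\}$. But for $i\in J$, the norms $\|y_{k,i}\|\ge\|f_{k,i}\|$ stay away from zero. This contradicts (ii). □

**Remark 3.8.** (i) Under (C1) and (C2), only families of at most $m$ modes with $\Pi(\zeta)u=0$ need to be checked in (C3). In particular, (C3) is automatic when $\mu>0$.

(ii) If (C1) holds, $c$ has positive entries and $\mu<0$, the proof gives an unbounded orbit for $C^\infty$ operators on $\mathbb R^3$, whatever $m$ is.

(iii) By (i), the criterion is a first-order statement over the real numbers. By the Tarski–Seidenberg theorem [2], convergence is decidable for rational coefficients.

**Theorem 3.9.** *Assume (C1) and (C2), and consider the estimate*
$$\Big(\sum_k\|f_k\|^2\Big)^{1/2}\le L\operatorname{dist}(w_0,\Gamma)+L'\|\eta_0\|.\tag{3.11}$$

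*(i) If $\mu>0$, then (3.11) holds under (A1) with $L=\mu^{-1/2}$ and some $L'$ depending only on the coefficients.*

*(ii) If $\mu L^2<1$, then for every $L'$ the estimate fails for some initial state and some $C^\infty$ directed operators on $\mathbb R^3$.*

*(iii) We have $\mu\le\min_ic_i(2-c_i)\le1$. The cyclic iteration $w_{k+1}=T_m\cdots T_1w_k$ has $\mu=1$. Every algorithm with $\mu=1$, when started at rest, has the same evaluation points as the cyclic iteration.*

*Proof.* (i) Translate a point $z\in\Gamma$ to the origin, and put $S_N^2=\sum_{k<N}\|f_k\|^2$. Replace $f_k$ by zero for $k\ge N$. Since $q(\eta,0)=0$, Parseval's identity and (3.5) give
$$\sum_{k<N}q(\eta_k-M_0^k\eta_0,f_k)\ge\mu S_N^2.$$
Summing (3.4), we obtain $\mu S_N^2\le\|w_0-z\|^2+C\|\eta_0\|S_N$. This implies (3.11).

(ii) Choose the sinusoid and $\delta$ so that $(\nu+C\delta)L^2<1$ in (3.10). Apply Lemma 3.6 with finite $N$ and $t_0^2=(\nu+C\delta)N+C+\tau^2$. The left side of (3.11) is at least $\sqrt{N-C}$. The right side is $Lt_0+O(1)$, which is smaller for large $N$.

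(iii) The mean of $\Pi_{ii}$ over the unit circle is $2c_i-c_i^2$, which gives the bound. If $\mu=1$, then $\Pi-I\succeq0$ has diagonal means $-(1-c_i)^2$. Hence $c=\mathbf 1$ and $\Pi\equiv I$.

Comparing Fourier coefficients gives $D_{ij}=1$ for $j<i$, and $EM_0^kB_0=0$ for all $k$. For $\eta_0=0$, (3.2) becomes
$$y_{k,i}=w_k-\sum_{j<i}f_{k,j},\qquad w_{k+1}=w_k-\sum_jf_{k,j}.$$
This is the cyclic iteration, for which indeed $\Pi\equiv I$. □

We finish with variable coefficients. Let $M_k,B_k,E_k,D_k$ be bounded sequences, with $D_k$ strictly lower triangular, $M_ke=e$ and $E_ke=\mathbf 1$. Suppose that there are vectors $\ell_j$ and a number $\theta\in(0,1)$ with
$$\|M_{k-1}\cdots M_j-e\ell_j^\top\|\le C\theta^{k-j}\quad(k\ge j),\qquad c_k:=B_k^\top\ell_{k+1}\ge0.\tag{3.12}$$

Put $w_k=\ell_k^\top\xi_k$ and $\eta_k=\xi_k-ew_k$. Since $\ell_{k+1}^\top M_k=\ell_k^\top$, we have $w_{k+1}=w_k-c_k^\top f_k$. Hence (3.4) holds with $c_k$ and the corresponding form $q_k$. By (3.12), the influence of $\eta_j$ and $f_j$ on $\eta_k$ is $O(\theta^{k-j})$.

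For finitely supported real inputs $f$ and $\xi_0=0$, put $\mathcal Q(f)=\sum_kq_k(\eta_k,f_k)$, and define
$$\mu_\infty=\lim_{j\to\infty}\inf\Big\{\mathcal Q(f):\ \sum_k\|f_k\|^2=1,\ f_k=0\text{ for }k<j\Big\}.$$

**Theorem 3.10.** *Let the coefficients be as above.*

*(i) If $\mu_\infty>0$, the algorithm converges on every real Hilbert space.*

*(ii) Let $\mu_\infty<0$. Assume that, for each $i$, the $y_{k,i}$ are pairwise different as linear functions of $(\xi_0,f_0,f_1,\dots)$. Then some $C^\infty$ directed operators on $\mathbb R^3$ with $\Gamma=\{0\}$ give an orbit with $\|y_{k,i}\|\to\infty$.*

*Proof.* (i) Start the argument of Theorem 3.9(i) at a sufficiently late index. It shows that $\{f_k\}$ is square-summable, and hence so is $\{\eta_k\}$. Therefore $\sum_k|q_k(\eta_k,f_k)|<\infty$. By (3.4), $\|w_k-z\|$ converges for each $z\in\Gamma$. Conclude as in Step 4 of Lemma 3.5.

(ii) There are inputs $f\neq0$ with arbitrarily late support and $\mathcal Q(f)\le\frac12\mu_\infty\|f\|^2$. Cut such an input into consecutive pieces of length $h$. The blocks of the matrix of $\mathcal Q$ are $O(\theta^{|k-j|})$. Averaged over the $h$ positions of the cuts, the discarded cross terms are therefore at most $C\|f\|^2/h$ in absolute value. So, for one fixed large $h$, there are arbitrarily late unit inputs of length at most $h$ with $\mathcal Q\le\mu_\infty/4$.

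Add infinitely many of these blocks, so far apart that their cross terms are summable. Choose their signs successively to keep $w_k$ bounded. This gives a bounded real formal orbit. If $r(k)$ blocks are completed before time $k$, then (3.4) gives
$$\sum_{j<k}2c_j^\top s_j\ge\tfrac14|\mu_\infty|r(k)-C.$$
Also $\sum_{j<k}\|s_j\|\le C(r(k)+1)$, because the slacks vanish outside the blocks. Hence $\sigma_k\to\infty$ for small $\delta$.

The proof of Lemma 3.6 now applies, with $c_k$ in place of $c$, once we replace its third coordinate. Choose $\xi''$ uniformly in the $\varepsilon$-ball around $e$, and choose the entries of $f''_k$ independently and uniformly in $(0,\varepsilon2^{-k})$. For small $\varepsilon$ we have $y''_{k,i}>1/2>f''_{k,i}$, so the slacks are positive. By the assumption in (ii), the evaluation points of each operator are almost surely pairwise distinct. □

The case $\mu_\infty=0$ is not decided by this theorem.

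## 4. APPLICATIONS AND EXAMPLES

**Corollary 4.1.** *Let $\alpha,\beta\ge0$, $0<\lambda\le1$ and $0<\rho<2$, and consider (1.2) with $\alpha_k=\alpha$, $\beta_k=\beta$ and $\rho_k=\rho$. The following are equivalent.*

*(i) For every consistent problem (1.1) with directed $U,T$ such that $I-U$ and $I-T$ are demiclosed at the origin, and for all starting points, $(x_k,v_k)\rightharpoonup(x^*,0)$ for some solution $x^*$.*

*(ii) Inequality (1.4) holds.*

*In that case convergence persists if an absolutely summable sequence, such as a further inertial term obeying (1.3), is added to $y_k$.*

*Proof.* For $r=(I-T)Ay$, put
$$Sy=y-\frac{\|r\|^2}{\|A^*r\|^2}A^*r,$$
and $Sy=y$ if $r=0$. This is the extrapolated Landweber operator; see [5]. If $Az\in F(T)$, then $\langle A^*r,y-z\rangle\ge\|r\|^2$. Also, $\|y-Sy\|\ge\|r\|/\|A\|$. Hence $S$ is well defined and directed, $F(S)=A^{-1}F(T)$, and $I-S$ is demiclosed at the origin. For $A=I$ we have $S=T$, so every pair of operators satisfying (A1) and (A2) arises as $(S,U)$.

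Algorithm (1.2) is Algorithm 3.1 with $T_1=S$, $T_2=U$ and state $(x_k,x_{k-1},x_{k-2},v_k)$. Here $v_{k+1}=f_{k,2}$ and $x_{k+1}=y_{k,1}-\rho f_{k,1}-\lambda f_{k,2}$. By Theorem 3.7 and (3.7), statement (i) is equivalent to (C1)–(C3). If an absolutely summable sequence $\{z_k\}$ is added to $y_k$, then $\xi_k+ez_k$, with $e=(1,1,1,0)^\top$, satisfies (3.1) with summable errors. This gives the last assertion.

The eigenvalues of $M$ are $1$, $0$ and the roots of $\zeta^2-\alpha\zeta-\beta$. The subspace in Remark 3.2 is annihilated by $M^3$, so removing it deletes only zero eigenvalues. Thus (C1) is equivalent to $\omega:=1-\alpha-\beta>0$. As (1.4) also implies $\omega>0$, we assume this from now on.

For $|\zeta|=1$, $\zeta\neq1$, put
$$\Theta=\frac1{(1-\bar\zeta)(1-\alpha\bar\zeta-\beta\bar\zeta^2)},\qquad h_1=\rho u_1,\qquad h_2=\lambda u_2,\qquad h=h_1+h_2.$$
Substitution of a mode into (1.2) gives
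$$(Gu)_1=(\Theta-1)h+u_1,\qquad(Gu)_2=(\Theta-1)h+\rho u_1+\big(1-(1-\lambda)\bar\zeta\big)u_2.$$
The residue at $\zeta=1$ shows that $c=(\rho,\lambda)^\top/\omega$. Hence
$$\omega\,u^*\Pi u=a|h_1|^2+b(\zeta)|h_2|^2-g(\zeta)|h|^2,\tag{4.1}$$
where
$$a=\frac{2-\rho}\rho,\qquad b(\zeta)=1+\frac{2(1-\lambda)}\lambda(1-\operatorname{Re}\zeta),\qquad g(\zeta)=1-2\operatorname{Re}\Theta.$$
By the Cauchy–Schwarz inequality, (4.1) is positive semidefinite exactly when $g\le ab/(a+b)$, and positive definite exactly when this inequality is strict. The right side is smallest at $\zeta=1$, where it equals $1-\rho/2$.

Write $(1-\alpha t-\beta t^2)^{-1}=\sum_l\pi_lt^l$ and $r_j=\sum_{l>j}\pi_l\ge0$. Then
$$g(\zeta)=1-\frac1\omega+2\sum_{j\ge0}r_j\operatorname{Re}\zeta^j\le g(1)=1-\frac1\omega+\frac{2(\alpha+2\beta)}{\omega^2}.$$
So (C2) is equivalent to $g(1)\le1-\rho/2$, which is (1.4).

It remains to check (C3) under (1.4). If $\alpha=\beta=0$, then $g=0$. Otherwise $r_1>0$, so $g(\zeta)<g(1)$ for $\zeta\ne1$. In both cases $\Pi(\zeta)\succ0$ for $\zeta\ne1$. A mode with $\zeta=1$ has $h=0$ by Lemma 3.3, so (4.1) is positive for it as well. Thus (C3) holds. □

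The region (1.4) does not depend on $\lambda$. When equality holds, the algorithm still converges but $\mu=0$, so no estimate (3.11) is possible. Table 1 lists rounded values of the exact thresholds. The value $\rho=1.95$ is the one used in the experiments of [7].

TABLE 1. Largest admissible constant inertia $\alpha$ in (1.2).

| | Exact value | $\rho=0.5$ | $\rho=1$ | $\rho=1.5$ | $\rho=1.95$ |
|---|---|---|---|---|---|
| $\beta=0$ | $(\rho-3+\sqrt{9-4\rho})/\rho$ | 0.2915 | 0.2361 | 0.1547 | 0.0233 |
| $\beta=\alpha$ | $(\rho-4+\sqrt{16-6\rho})/(2\rho)$ | 0.1056 | 0.0811 | 0.0486 | 0.0061 |

**Example 4.2.** When $\Pi$ is singular, (C3) may hold or fail. For $x_{k+1}=x_k+\frac32(T_2T_1x_k-x_k)$ we have $u^*\Pi u=\frac34|u_1-u_2|^2$. Every mode with $u_1=u_2$ has slack vector $\frac12|u_1|^2(1,-1)$. Hence (C3) holds and the algorithm converges.

For the Douglas–Rachford iteration, $y_1=x$, $y_2=x-2f_1$ and $x^+=x-f_1-f_2$, so $u^*\Pi u=|u_1+u_2|^2$. The mode $\zeta=1$, $a=1$, $u=(1,-1)$ has zero slack. Thus (C3) fails, in agreement with the familiar fact that the governing sequence need not approach $\Gamma$.

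**Example 4.3.** Replacing projections by directed operators can destroy convergence. Consider
$$y_{k,1}=x_k,\qquad y_{k,2}=x_k-2(f_{k,1}-v_k),\qquad v_{k+1}=f_{k,1},\qquad x_{k+1}=x_k-\tfrac14(f_{k,1}+f_{k,2}).$$

Let $T_1$ and $T_2$ be firmly nonexpansive, and let $z\in\Gamma$. Since $I-T_1$ is nonexpansive, for $k\ge1$ we have $\|f_{k,1}-v_k\|\le\|x_k-x_{k-1}\|\le\frac{\sqrt2}4\|f_{k-1}\|$. With (2.1), this gives
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\tfrac38\|f_k\|^2+\tfrac{\sqrt2}4\|f_k\|\,\|f_{k-1}\|.$$
As $\sqrt2/4<3/8$, the residuals are square-summable and $\|x_k-z\|$ converges. By demiclosedness and Lemma 2.2, the algorithm converges weakly for all firmly nonexpansive operators with a common fixed point.

On the other hand, (C1) holds with $c=(\frac14,\frac14)^\top$, and $u^\top\Pi(-1)u=-1$ for $u=(1,-1)^\top$. By Remark 3.8(ii), the same algorithm has an unbounded orbit for two $C^\infty$ directed operators on $\mathbb R^3$.
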